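# The Price of a Hidden Buffer: Sharp Privacy and Convergence Bounds for Clipped Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

DiceSGD (Zhang, Bu, Wu and Hong, 2024) clips per-sample gradients at a threshold $C_1$, stores the discarded parts in a hidden buffer, and feeds the buffer back through a second clip at $C_2$. It was proposed as a way to remove clipping bias while raising the privacy noise by only a constant factor. We ask how much one record can reveal through this buffer. Suppose there are $N$ records, $T$ iterations, and a per-sample gradient bound $G>C_1+C_2$. In long runs, the necessary and sufficient noise variance is of order $T/N$, as in local differential privacy, rather than $T/N^2$. For large batches and $C_2\ge 2C_1$, it equals
$$(1+o(1))\,\frac{2C_2(G-C_1)\,T}{N\mu^2},$$
where $\mu$ is the Gaussian privacy parameter. The upper bound holds in every dimension, and one-dimensional convex losses attain it. We also locate the threshold for convergence at $C_2=\sqrt{C_1(G-C_1)/8}$, up to an additive $C_1$. These results refute the published privacy and convergence theorems for DiceSGD and replace them with matching upper and lower bounds.

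## 1 Introduction

**Background.** Differentially private SGD (DPSGD; Abadi et al., 2016) limits the influence of each record by clipping its gradient. Clipping moves the stationary points of the algorithm, and the resulting bias persists however long one trains (Chen et al., 2020; Koloskova et al., 2023). Zhang et al. (2024) proposed to cancel this bias by error feedback (EF). Their algorithm, DiceSGD, accumulates the clipping errors in a buffer that is neither perturbed nor released. It has the correct fixed points whenever $C_2\ge C_1$.

**Challenges.** The buffer changes *when* a record acts on the output. In DPSGD, a record's influence is spread across the run, and the contributions add in squares. A buffer can collect these contributions and emit them together. This suggests the following question:

> *How far can a clipped buffer concentrate the influence of one record, and how much noise is needed to hide it?*

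Per-step composition does not settle this. The buffer outputs on neighboring datasets can differ by $2C_2$ at a given step, and charging this amount at every step gives a bound with no gain from $N$. A lower bound faces a different obstacle. It must use fixed loss functions and an observer who sees neither the buffer nor the minibatches. Finally, the buffer delays gradients, so having the correct fixed points does not imply converging to them.

**Our Contributions.** Write $R=G-C_1$.

- We prove that DiceSGD converges on smooth non-convex problems if $C_2\ge\sqrt{C_1R/8}+C_1$. If $C_2<\sqrt{C_1R/8}$, it can fail on a convex objective (Theorems 1 and 2).
- We prove a dimension-free sensitivity inequality: the *squared* $\ell_2$ change of the buffer's output is at most $2C_2$ times the $\ell_1$ change of its input. This gives a privacy guarantee for all parameter values (Lemma 1 and Theorem 3).
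- We give a membership test that matches this guarantee, including its leading constant (Theorem 4 and Corollary 1).
- We deduce that long, correctly calibrated runs have worst-case squared gradient norm $\Theta(N^{-1/2})$, compared with $O(N^{-1})$ for DPSGD with threshold $G$ (Corollary 2).

## 2 Preliminaries

### 2.1 Notations and assumptions

**Problem formulation.** The objective is $f(x)=\frac1N\sum_{i=1}^N f(x;\xi_i)$ on $\mathbb R^d$. We write $g_i^t=\nabla f(x^t;\xi_i)$ and $\mathrm{clip}(v,C)=\min\{1,C/\|v\|\}\,v$.

The minibatches $\mathcal B^t$ are independent across iterations. We allow *fixed-size* sampling, which draws a uniform subset of size $B$, and *Poisson* sampling, which includes each record independently with probability $B/N$.

Two datasets are neighbors if one is obtained from the other by replacing a record with a null record of zero loss. Under Poisson sampling, this is the add/remove relation used in the privacy proof of Zhang et al. (2024). An algorithm is $(\epsilon,\delta)$-DP if its output laws on neighbors satisfy $\mathsf P(E)\le e^\epsilon\mathsf Q(E)+\delta$ for every event $E$.

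For the pair $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$, the smallest valid $\delta$ is
$$\delta_\epsilon(\mu)=\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu),$$
where $\Phi$ is the normal distribution function (Balle and Wang, 2018; Dong et al., 2022). This function is continuous and increasing in $\mu$. We write $\mu(\epsilon,\delta)$ for its inverse.

### 2.2 DiceSGD algorithm

Throughout, $0<C_1\le C_2$. Define $P(e)=\mathrm{clip}(e,C_2)$, $S(e)=e-P(e)$, and
$$\hat m^t=\frac1B\sum_{i\in\mathcal B^t}\mathrm{clip}(g_i^t,C_1),\qquad \hat r^t=\frac1B\sum_{i\in\mathcal B^t}\big(g_i^t-\mathrm{clip}(g_i^t,C_1)\big).$$
Their conditional means are denoted by $m(x^t)$ and $r(x^t)$, so $m+r=\nabla f$. Starting from $e^0=0$, DiceSGD performs
$$v^t=\hat m^t+P(e^t),\qquad x^{t+1}=x^t-\eta(v^t+w^t),\qquad e^{t+1}=S(e^t)+\hat r^t,$$
with independent $w^t\sim\mathcal N(0,\sigma_1^2I)$. It releases $x^0,\dots,x^T$.

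Zhang et al. (2024) state two guarantees. Their Theorem 3.6 asserts an $O(T^{-1/2})$ rate when $C_2\ge3C_1+\sigma/B$, where $\sigma^2/N$ bounds the per-sample gradient variance. Their Theorem 3.7 asserts $(\epsilon,\delta)$-DP when $B\le N/5$ and
$$\sigma_1^2\ge\frac{32\,T\tilde G\log(1/\delta)}{N^2\epsilon^2},\tag{1}$$
for a quantity $\tilde G$ that can be taken to be at most $C_1^2+2B^2C_2^2$.

### 2.3 Error feedback and hidden states

Classical EF analyses assume a contractive compressor (Karimireddy et al., 2019). U-Clip (Elesedy and Hutter, 2023) uses a clipped buffer without per-sample clipping or privacy, and its analysis takes the threshold above the mean gradient. Li et al. (2024) prove convergence of DiceSGD assuming that $\mathbb E\|e^t\|^2$ stays bounded. Theorem 1 needs no such assumption. Clip21 and its successors (Khirirat et al., 2023; Islamov et al., 2025) keep a separate state for each client, and the privacy guarantee of Islamov et al. is in the local model.

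Hiding *noisy* iterates can improve privacy (Ye and Shokri, 2022), although not for all losses (Annamalai, 2024). Here the hidden state receives no noise. Leakage through state carried across steps has also been studied for mixed-precision arithmetic (*Privacy Has Memory*, 2026). We are not aware of an earlier privacy lower bound for DiceSGD.

## 3 Privacy and convergence of clipped error feedback

### 3.1 The saturated buffer

We begin with an informal picture in one dimension. When $e>C_2$, the buffer outputs $C_2$ whatever its content. Two saturated buffers on neighboring datasets therefore have the same output, while their contents separate by up to $R/N$ per step on average. Over the run, the gap can reach
$$A:=TR/N.$$
When the other gradients change sign, one buffer empties before the other. The outputs can then be $-C_2$ and $+C_2$ for about $A/(2C_2)$ steps. This burst has squared norm $2C_2A$. Spread evenly over the run, the same mass would have squared norm only $A^2/T$.

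Saturation also causes the overshoot known in control as integrator windup (Åström and Rundqwist, 1989). For small stepsizes, the saturated buffer removes about $\eta C_2^2$ per step from the energy $f(x)+\eta C_2\|e\|$. Per-sample clipping can add about $\eta C_1R/8$. The balance between these two amounts decides convergence.

### 3.2 Theoretical analysis

**Assumptions.** The privacy guarantee uses only the first of the following.

**Assumption 1 (Bounded per-sample gradients).** $\|\nabla f(x;\xi)\|\le G$ for all $x,\xi$, where $G>C_1$.

**Assumption 2 (Smoothness).** $\nabla f$ is $L$-Lipschitz, and $f^\star=\inf f>-\infty$.

Let $\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2$. The letter $K$, with or without a subscript, denotes positive constants depending only on $C_1,C_2,G$.

**Theorem 1.** *Under Assumptions 1 and 2, suppose that $\kappa:=C_2(C_2-C_1)-C_1R/8>0$. This holds if $C_2\ge\sqrt{C_1R/8}+C_1$. Then, for every batch size and every $\eta\le1/L$,*
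$$\mathcal E_T\le K\left(\frac{f(x^0)-f^\star}{\eta T}+L\eta(1+d\sigma_1^2)\right).$$

**Proof sketch of Theorem 1:**

1. In every direction, the product of the components of $m$ and $r$ is at least $-C_1R/8$.
2. For a small buffer we use the usual EF potential $f(x-\eta e)$. For a large buffer we use an energy like that of Section 3.1.
3. We interpolate between the two so that the cross terms between the gradient and the buffer output cancel.

**Theorem 2.** *Suppose that $C_2<\sqrt{C_1R/8}$ and $4\mid N$. There is a one-dimensional problem satisfying Assumptions 1 and 2, with $f$ convex, for which the following holds. If $x^0\ge K(1+(1+\sigma_1)\eta\sqrt T)$, then with probability at least $0.9$, for every $t\le T$, at least half of $x^0,\dots,x^{t-1}$ satisfy*
$$|f'(x)|=(G-3C_1)/4>C_1.$$

Theorem 2 contradicts Theorem 3.6 of Zhang et al. (2024). Take $C_2=4C_1$, $G=200C_1$, and fixed-size batches with $B\ge200\sqrt N$. Their threshold condition holds because $\sigma\le\sqrt N G$. Their stepsize satisfies $\eta\sqrt T=O(\sqrt{x^0})$, so one large $x^0$ works for every $T$. They average the squared gradients with weights $1-\prod_{t<s<T}(1-\min\{1,C_2/|e^s|\})$. Since $|e^s|\le RT$, these weights are bounded below for $t<T/2$, and the weighted average does not tend to zero.

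**Privacy guarantee.** The analysis rests on a deterministic inequality.

**Lemma 1.** *Run the recursion $e^{t+1}=S(e^t)+r^t$ from zero on two input sequences in $\mathbb R^d$ with $\sum_t\|r^t-r'^t\|\le D$. Then*
$$\sum_t\|P(e^t)-P(e'^t)\|^2\le\min\{D^2,\,2C_2D\}.$$

Let $k=BT/N$ be the number of epochs, so that $A=kR/B$. Define
$$\Gamma(j)=\frac{C_1\sqrt j}{B}+\min\left\{\frac{jR}{B},\sqrt{\frac{2C_2\,jR}{B}}\right\}.$$

**Theorem 3.** *Under Assumption 1, DiceSGD is $\big(\epsilon,\mathbb E\,\delta_\epsilon(\Gamma(X)/\sigma_1)\big)$-DP, where $X\sim\mathrm{Bin}(T,B/N)$. In particular, if $\gamma\in(0,1)$ and $k\ge3\gamma^{-2}\log\frac1{\gamma\delta}$, it is $(\epsilon,\delta)$-DP whenever*
$$\sigma_1\ge\frac{(1+\gamma)\,\Gamma(k)}{\mu(\epsilon,(1-\gamma)\delta)}.$$

For the converse, set
$$\Lambda=\begin{cases}2C_2,&C_2\ge2C_1,\\ C_2,&\text{otherwise},\end{cases}\qquad \chi=\begin{cases}1,&\text{fixed-size sampling},\\ 1+NC_2^2/R^2,&\text{Poisson sampling}.\end{cases}$$

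**Theorem 4.** *There is an absolute constant $c$ with the following property. Let $\epsilon>0$, $\delta\in(0,\frac12]$, $\gamma\in(0,\frac1{10}]$, and $R\ge(1+2\gamma)C_2$. Put $\mu=\mu(\epsilon,(1+\gamma)\delta)$ and $\ell=c\gamma^{-2}(\epsilon+\log\frac1{\gamma\delta})$, and assume*
$$N\ge\ell\,\frac{R}{C_2}\max\{1,\mu^{-2}\},\qquad k\ge\ell\chi.\tag{2}$$
*If*
$$0<\sigma_1\le\frac{(1-3\gamma)A}{\mu\sqrt{A/\Lambda+2}},\tag{3}$$
*then DiceSGD is not $(\epsilon,\delta)$-DP, for any $\eta>0$ and any $x^0$. The violation occurs for smooth, convex, nonnegative losses on $\mathbb R$ that satisfy Assumption 1.*

Apart from the slack $\gamma$, the noise levels in Theorems 3 and 4 are within a factor of four whenever both apply. In long runs with large batches, they agree.

**Corollary 1.** *Fix $\epsilon>0$, $\delta\in(0,\frac12]$, $C_2\ge2C_1$, and $G>C_1+C_2$. Let $B$, $T/N$ and $k/\chi$ tend to infinity. The least variance at which DiceSGD is $(\epsilon,\delta)$-DP under Assumption 1 is*
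$$\sigma_1^2=(1+o(1))\,\frac{2C_2(G-C_1)\,T}{N\,\mu(\epsilon,\delta)^2}.$$

This is also the variance of the averaged update when every record privatizes its own $T$ gradients locally, with gradient bound $\sqrt{2C_2R}$.

The condition $G>C_1+C_2$ marks a real transition. If $G\le C_1+C_2$ and batches have fixed size, then $P(e^{t+1})=\hat r^t$. DiceSGD is then a post-processing of ordinary subsampled Gaussian releases of $(\hat m^t,\hat r^t)$ with variance $\sigma_1^2/2$, so the usual accounting applies.

Theorem 4 contradicts (1) under both sampling schemes. Take $T=N^2$ and $B=\lceil N^{1/4}\rceil$. Then (1) permits $\sigma_1^2=O(\sqrt N)$, while Theorem 4 requires $\Omega(N)$. The published proof contracts the difference between two buffers by the factor $1-\min\{1,C_2/\|e^t\|\}$. However, the difference between two saturated buffers on the same ray does not contract at all.

Combining the privacy and convergence bounds gives the utility-privacy trade-off.

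**Corollary 2.** *Fix $\epsilon>0$, $\delta\in(0,\frac12]$, and $C_1,C_2,G$ with $\kappa>0$ and $G>C_1+C_2$. Let $T\ge N$, with $N$ and $k/\chi$ sufficiently large. Consider problems satisfying Assumptions 1 and 2 with $L=1$ and $f(x^0)-f^\star\le1$. Some choice of $(\eta,\sigma_1)$ is $(\epsilon,\delta)$-DP under Assumption 1 and gives $\mathcal E_T=O(\sqrt{d/N})$. For $d=1$, every choice with this privacy guarantee has worst-case error $\mathcal E_T=\Omega(1/\sqrt N)$.*

**Table 1:** Comparison for long runs, with $\epsilon,\delta,d$ fixed and $G>C_1+C_2$.

| Algorithm | Noise variance | Squared gradient norm | Clipping |
|---|---|---|---|
| DPSGD | $O(G^2T/N^2)$ | $O(1/N)$ | $C=G$ |
| DiceSGD, as previously stated | $O(\tilde GT/N^2)$ | $O(\sqrt{\tilde G}/N)$ | $C_2\ge3C_1+\sigma/B$ |
| DiceSGD, this paper | $\Theta(C_2RT/N)$ | $\Theta(1/\sqrt N)$ | $C_2\ge\sqrt{C_1R/8}+C_1$ |

## 4 Conclusion

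A clipped buffer can concentrate almost all of a record's influence into one short burst. In long runs, hiding that burst requires noise at the scale of local privacy. Both the noise standard deviation and the feedback threshold needed for convergence grow as $\sqrt{G-C_1}$, so neither can be chosen independently of the problem.

Our lower bounds are worst-case statements, and the privacy bound concerns the released trajectory. Under Poisson sampling it requires $T\gtrsim N^2/B$ for fixed thresholds and $G$. We have not determined the exact noise for shorter Poisson runs or for releasing only the last iterate. The example in Theorem 2 includes concave per-sample losses, and the threshold may be smaller when every loss is convex.

## Appendix A: Proof of results in Section 3

### A.1 Proof of Theorem 1

The potential below interpolates between the virtual-iterate potential of Karimireddy et al. (2019) and an energy of the kind used in Hamiltonian descent (Maddison et al., 2018).

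**Step I: Misalignment caused by clipping.** We claim that, for every unit vector $u$,
$$\langle r,u\rangle\langle m,u\rangle\ge-C_1R/8,\qquad\text{and hence}\qquad\langle r,m\rangle\ge-C_1R/8.\tag{4}$$
The residual of record $i$ equals $\lambda_i\,\mathrm{clip}(g_i,C_1)$ for some $\lambda_i\in[0,R/C_1]$. Let $c_i=\langle\mathrm{clip}(g_i,C_1),u\rangle$, and choose the sign of $u$ so that $\langle m,u\rangle=-\beta\le0$. Since $(c_i)_+\le(C_1+c_i)/2$, averaging gives
$$\langle r,u\rangle\le\frac{R(C_1-\beta)}{2C_1}.$$
The first inequality in (4) follows from $\beta(C_1-\beta)\le C_1^2/4$. For the second, take $u$ parallel to $m$.

**Step II: The potential.** Let $M=C_2/\sqrt{L\eta}\ge C_2$. For $e=\rho u$ with $\rho=\|e\|$, define
$$a(\rho)=\min\{1,(\rho/M-1)_+^2\},\qquad q(\rho)=\int_0^\rho a,\qquad Q(e)=q(\rho)u,\qquad\Psi(e)=C_2q(\rho).$$
All four vanish for $\rho\le M$, and $\|e-Q(e)\|\le2M$. With $b=q(\rho)/\rho\in[0,a]$, the Jacobian $J$ of $Q$ satisfies
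$$J=bI+(a-b)uu^\top,\qquad0\preceq J\preceq aI,\qquad\nabla\Psi(e)=aC_2u=JP(e).$$

We have $a'\le2\sqrt a/M$ and $b'=(a-b)/\rho\le a/M$, and the derivative of $u$ has norm at most $1/\rho$. Thus $J$ and $\nabla\Psi$ have local Lipschitz constants at most $K\sqrt a/M$. Moreover, $\sqrt a$ is $(1/M)$-Lipschitz. For an increment $h$, the first-order Taylor remainders of $Q$ and $\Psi$ are therefore at most
$$K\big(\sqrt a\,\|h\|^2/M+\|h\|^3/M^2\big).\tag{5}$$
Set
$$z^t=x^t-\eta\big(e^t-Q(e^t)\big),\qquad V^t=f(z^t)+\eta\Psi(e^t).$$
Then $V^0=f(x^0)$ and $V^t\ge f^\star$.

**Step III: Descent.** Condition on the past, and write $g=\nabla f(x^t)$ and $p=P(e^t)$. The increment $h=e^{t+1}-e^t=\hat r^t-p$ has mean $r-p$. Its third absolute moment is at most $K$ under either sampling scheme. The update gives
$$z^{t+1}-z^t=-\eta\big(\hat m^t+\hat r^t+w^t-[Q(e^{t+1})-Q(e^t)]\big).$$
Since $Q$ is 1-Lipschitz, this increment has second moment at most $K\eta^2(1+d\sigma_1^2)$. Up to the remainder (5), its mean is $-\eta s$, where $s=g-J(r-p)$ and $\|s\|\le\|g\|+Ka$.

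Also, $\|\nabla f(z^t)\|\le G$ and $\|\nabla f(z^t)-g\|\le2L\eta M$. Smoothness, (5), and the choice of $M$ now yield
$$\frac{\mathbb E_tV^{t+1}-V^t}{\eta}\le-\langle g,s\rangle+\langle Jp,r-p\rangle+K\sqrt{L\eta}\,(\|g\|+\sqrt a)+KL\eta(1+d\sigma_1^2).\tag{6}$$
After substituting $r=g-m$, the first two terms become
$$-g^\top(I-J)g-g^\top Jm-p^\top Jm-p^\top Jp.$$
By (4) and the formula for $J$, we have $g^\top Jm\ge r^\top Jm\ge-aC_1R/8$. In addition, $p^\top Jm\ge-aC_1C_2$ and $p^\top Jp=aC_2^2$. The displayed expression is therefore at most
$$-(1-a)\|g\|^2-a\kappa\le-\lambda\|g\|^2-a\kappa/2,\qquad\lambda=\min\{1,\kappa/(2G^2)\}.$$
By Young's inequality, the third term in (6) is at most $\lambda\|g\|^2/2+a\kappa/2+KL\eta$. Taking expectations and summing over $t$ proves the theorem. ∎

### A.2 Proof of Theorem 2

As in the examples of Chen et al. (2020), we use an asymmetric gradient distribution. Let $\psi(x)=\mathrm{clip}(x,1)$. One quarter of the records have loss derivative $G\psi$, and the others have derivative $-C_1\psi$.

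The hypothesis gives $R>8C_2\ge8C_1$. Hence $f'=(G-3C_1)\psi/4$ is the derivative of a smooth convex function that is bounded below. Everywhere, $|m|\le C_1/2$. For $|x|\ge1$,
$$m(x)=-\tfrac12C_1\,\mathrm{sgn}\,x,\qquad r(x)=\tfrac14R\,\mathrm{sgn}\,x.$$

**Step I: An increasing energy.** Let $W^t=\frac R4|x^t|+C_2\eta|e^t|$, $s_t=\mathrm{sgn}\,x^t$, and $u_t=\mathrm{sgn}\,e^t$. By convexity, $W^{t+1}-W^t\ge\eta Y_t$, where
$$Y_t=-\tfrac R4s_t(v^t+w^t)+C_2u_t\big(\hat r^t-P(e^t)\big).$$
Call step $t$ *regular* if $|x^t|\ge1$ and $|e^t|\ge C_2$. At a regular step, the terms containing $s_tu_t$ cancel, and
$$\mathbb E_tY_t=\kappa':=C_1R/8-C_2^2>0.$$
At every step, $\mathbb E_tY_t\ge-K$.

Consider the three sequences $x^{t+1}-x^t$, $\eta(e^{t+1}-e^t)$, and $\eta Y_t$. Each has conditional variance at most $K\eta^2(1+\sigma_1^2)$. By Kolmogorov's maximal inequality, with probability at least $0.9$, all their interval sums are within
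$$\nu=K_0\big(1+(1+\sigma_1)\eta\sqrt T\big)\ge\max\{1,\eta\}$$
of the corresponding sums of conditional means. We work on this event.

**Step II: Most steps are regular.** Divide time into blocks of $n=\lceil H\nu/\eta\rceil$ steps, where $H\ge1$ is chosen below. The constants $K_i$ do not depend on $H$. Within a block, $x$ and $\eta e$ vary by at most $K_1H\nu$. Thus, if $W\ge K_2H\nu$ at the start of a block, one of two cases holds throughout it.

- *$|x|\ge1$ with constant sign $s$.* Then $s\eta e$ has drift at least $\eta(R/4-C_2)\ge\eta C_2$ per step. Any two times with $|e|<C_2$ are at most $2+\nu/(\eta C_2)$ apart.
- *$|e|\ge C_2$ with constant sign $u$.* Then $-ux$ has drift at least $\eta C_2/2$ per step. Any two times with $|x|<1$ are at most $2(2+\nu)/(\eta C_2)$ apart.

In either case, the block has at most $K_3\nu/\eta$ irregular steps. Over a complete block, $W$ therefore increases by at least $(\kappa'H-K_4)\nu$.

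Choose $H\ge\max\{2K_3,2K_4/\kappa'\}$. Take the constant in the theorem large enough that $W^0\ge K_2H\nu$ and $x\ge1$ throughout the first block. By induction, $W\ge K_2H\nu$ at the start of every block. The first block has no step with $|x|<1$, and each later block has at most $n/2$. Among the first $t$ steps, there are thus at most $\lfloor t/n\rfloor n/2\le t/2$ such steps. ∎

### A.3 Proofs of Lemma 1 and Theorem 3

**Step I: One step of the buffer.** This step uses the strong convexity of the ball, whose effect on projections is classical (see Balashov and Golubev, 2012). For $e,e'\in\mathbb R^d$, put $p=P(e)-P(e')$ and $s=S(e)-S(e')$. We claim that
$$\|s\|^2+\|p\|^2\le\|e-e'\|^2,\qquad\|s\|+\frac{\|p\|^2}{2C_2}\le\|e-e'\|.\tag{7}$$
Let $y=\|p\|^2/(2C_2)$. Since $\|p\|\le2C_2$, we have $y\le\|p\|$. If $S(e)\ne0$, then $S(e)=\|S(e)\|P(e)/C_2$, and
$$2\langle P(e),p\rangle=C_2^2-\|P(e')\|^2+\|p\|^2\ge\|p\|^2.$$
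Hence $\langle S(e),p\rangle\ge\|S(e)\|y$, which also holds when $S(e)=0$. Adding the symmetric inequality gives $\langle s,p\rangle\ge\|s\|y$. Therefore
$$\|e-e'\|^2=\|s+p\|^2\ge\|s\|^2+2\|s\|y+\|p\|^2\ge(\|s\|+y)^2,$$
which proves both parts of (7).

**Step II: Summing over time.** Let $\Delta_t,p_t,s_t$ be the norms of the three differences at time $t$. Define
$$\rho_t=\sum_{j\ge t}\|r^j-r'^j\|,\qquad U_t=\Delta_t+\rho_t.$$
Then $U_0\le D$ and $0\le U_{t+1}\le s_t+\rho_t$. By (7),
$$p_t^2\le2C_2(U_t-U_{t+1}),\qquad p_t^2\le\Delta_t^2-s_t^2\le U_t^2-U_{t+1}^2.$$
Both bounds telescope, which proves Lemma 1. ∎

**Step III: Privacy.** Fix two neighboring datasets and condition on all minibatch index sets. Suppose that the differing record is drawn $X$ times. On either dataset, $v^t$ is now a deterministic function of $x^0,\dots,x^t$.

Evaluate both functions on the same trajectory. The inputs differ at no more than $X$ steps. At each of these, $\hat m^t$ differs by at most $C_1/B$ and $\hat r^t$ by at most $R/B$. Lemma 1 and the triangle inequality give
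$$\sum_t\|v^t-v'^t\|^2\le\Gamma(X)^2$$
on every trajectory. Lemma 2 in Appendix A.6 shows that the conditional laws satisfy the DP inequality with $\delta=\delta_\epsilon(\Gamma(X)/\sigma_1)$. Averaging over the minibatches proves the first assertion.

For the second, Chernoff's bound gives $\Pr[X>(1+\gamma)k]\le e^{-\gamma^2k/3}\le\gamma\delta$, and $\Gamma((1+\gamma)k)\le(1+\gamma)\Gamma(k)$. ∎

### A.4 Proof of Theorem 4

Write $C=C_2$ and $\theta=\Lambda/C-1\in\{0,1\}$, so that $\theta C_1\le C/2$. Set
$$T_1=\lceil(1-2\gamma)T\rceil,\qquad n=\lceil\gamma T/4\rceil,\qquad h=\lceil A/\Lambda\rceil+1,\qquad\omega=\gamma CT/100.$$
For $c$ large enough, (2) and $T\ge k$ imply
$$2\le h\le\gamma T/100,\qquad\gamma A\le\omega,\qquad\tfrac N{N-1}(1+\gamma)\le1+2\gamma.$$
By translating and rescaling the losses, we may assume that $\eta=1$ and $x^0=2\omega+(C_1+C)T_1$.

**Step I: The datasets.** We specify two losses by their derivatives, interpolating linearly on $[0,\omega]$.

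| Record | $x\le0$ | $x\ge\omega$ |
|---|---|---|
| ordinary | $-\theta\big(C_1+\frac N{N-1}C\big)$ | $C_1+\frac N{N-1}(1+\gamma)C$ |
| target | $0$ | $G$ |

Both losses are smooth, convex and $G$-Lipschitz, and both can be taken nonnegative. The datasets $\mathcal D_0$ and $\mathcal D_1$ share $N-1$ ordinary records. The last record is null in $\mathcal D_0$ and is the target in $\mathcal D_1$.

Let $m_b,r_b$ be the means for $\mathcal D_b$. They have the following properties.

- For $x\ge\omega$: $r_0=(1+\gamma)C$, $\;r_1-r_0=R/N$, and $m_1=C_1$.
- For $x\le0$: $r_0=r_1=-\theta C$ and $m_0=m_1$.
- Everywhere: $-\theta C\le r_0\le(1+\gamma)C$, $\;0\le r_1-r_0\le R/N$, and $-\theta C_1\le m_1\le C_1$.

From the released trajectory, the observer computes two *shadow buffers* and their updates:
$$\bar e_b^0=0,\qquad\bar e_b^{t+1}=S(\bar e_b^t)+r_b(x^t),\qquad\bar v_b^t=m_b(x^t)+P(\bar e_b^t).$$
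Since $S$ is nondecreasing and 1-Lipschitz, induction gives
$$-\theta C\le\bar e_0^t\le\bar e_1^t\le\bar e_0^t+A,\qquad\bar e_0^t\le C+\gamma Ct.\tag{8}$$

**Step II: The shadow tracks the true buffer.** Run the algorithm on $\mathcal D_b$. Let $\nu=\gamma A/8$, and let $\mathcal G$ be the event that every time interval $I$ satisfies
$$\Big|\sum_I\big(\hat r^t-r_b(x^t)\big)\Big|\le\nu,\qquad\Big|\sum_I\big(\hat m^t-m_b(x^t)\big)\Big|\le\nu,\qquad\Big|\sum_Iw^t\Big|\le\omega/2.$$
We claim that $\Pr[\mathcal G^c]\le\beta:=\gamma\delta/(2+2e^\epsilon)$.

Let $\rho$ and $\rho'$ be the current residuals of an ordinary record and of the last record. They satisfy $|\rho|\le\min\{2C,R\}$ and $|\rho'|\le R$. Under fixed-size sampling,
$$\hat r^t-r_b(x^t)=\big(\mathbf 1\{N\in\mathcal B^t\}-B/N\big)(\rho'-\rho)/B.$$
Under Poisson sampling, reveal the inclusion indicators one at a time. In both cases we obtain a martingale with increments at most $2R/B=2A/k$ and total conditional variance at most $4\chi A^2/k$. The same bounds hold for $\hat m^t$, because $C_1\le C\le R$.

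Freedman's inequality (1975) states that a martingale started at zero, with increments at most $u$ and total conditional variance at most $V$, exceeds $y$ in absolute value at some time with probability at most $2\exp(-y^2/(2V+2uy/3))$. With $y=\nu/2$, each of the first two conditions fails with probability at most $2\exp(-\Omega(\gamma^2k/\chi))$.

By (3), $\sigma_1^2\le2CRT/(N\mu^2)$. The Gaussian maximal inequality bounds the failure probability of the third condition by
$$2\exp\big(-\omega^2/(32T\sigma_1^2)\big)\le2\exp\big(-\Omega(\gamma^2\mu^2NC/R)\big).$$
The implied constants are absolute, so (2) proves the claim.

Next, let $d_t=e^t-\bar e_b^t$ and $\xi_t=\hat r^t-r_b(x^t)$. Then $d_{t+1}=\lambda_td_t+\xi_t$ for some $\lambda_t\in[0,1]$. As in the standard stability argument for queues, induction places $d_t$ in the convex hull of the sums $\sum_{j=s}^{t-1}\xi_j$ for $0\le s\le t$, including the empty sum. Hence $|d_t|\le\nu$ on $\mathcal G$.

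We have the conservation identity $v^t=\hat m^t+\hat r^t-(e^{t+1}-e^t)$, and its analogue for the shadows. On $\mathcal G$, it follows that for all $s\le t$,
$$\Big|\sum_{j=s}^{t-1}(v^j-\bar v_b^j)\Big|\le4\nu=\frac{\gamma A}2,\qquad\Big|x^s-x^t-\sum_{j=s}^{t-1}\bar v_b^j\Big|\le\omega.\tag{9}$$

**Step III: Storage and release.** Let $\tau$ be the first $t\ge T_1$ at which $\bar e_0^t\le C$ or $t=T-h$. This is a stopping time of the released trajectory. We show that, under $\mathcal D_1$ and on $\mathcal G$,
$$\sum_{t=\tau}^{\tau+h-1}(\bar v_1^t-\bar v_0^t)\ge(1-2\gamma)A.\tag{10}$$

*Storage.* Since $|\bar v_1^t|\le C_1+C$, (9) gives $x^t\ge\omega$ for $t\le T_1$. Thus $\bar e_0^t=C+\gamma Ct$ for $1\le t\le T_1$. Both shadows are saturated for $1\le t<\tau$, so their difference accumulates without loss:
$$\bar e_1^\tau-\bar e_0^\tau=\sum_{t<\tau}(r_1-r_0)(x^t)\ge T_1R/N\ge(1-2\gamma)A.\tag{11}$$

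*Overshoot.* We have $\bar v_1^0=C_1$ and $\bar v_1^t=C_1+C$ for $1\le t<T_1$. Hence $x^{T_1}\le3\omega+C\le4\omega$. For $T_1\le t<\tau$, we have $\bar v_1^t\ge C-\theta C_1\ge C/2$, so
$$x^t\le5\omega-(t-T_1)C/2\qquad(T_1\le t\le\tau).$$
The shadow $\bar e_0$ falls by at most $2C$ per step. Since $\gamma T_1/2>n$ and $T-h>T_1+n$, it follows that $\tau\ge T_1+n$. As $nC/2\ge12\omega$, we obtain $x^t\le-7\omega$ for $T_1+n\le t\le\tau$. Over the next $h$ steps, $x$ moves by at most $2Ch+\omega\le3\omega$. Therefore $x^t\le0$ for $T_1+n\le t\le\tau+h$.

Between $T_1+n$ and $\tau$, the shadow $\bar e_0$ falls by $\Lambda\ge C$ per step. By (8),
$$\tau\le T_1+n+\gamma T+1<T-h.$$
The cap in the definition of $\tau$ is thus not reached, and $\bar e_0^\tau\le C$.

*Release.* For $\tau\le t<\tau+h$, the quantities $Y_b^t=\bar e_b^t+\theta C\ge0$ obey
$$Y_b^{t+1}=(Y_b^t-\Lambda)_+.$$
By (8), $Y_b^\tau\le\Lambda+A\le h\Lambda$, so the two shadows coincide at time $\tau+h$. During this window, $m_0=m_1$ and $r_0=r_1$. By conservation, the left side of (10) equals $\bar e_1^\tau-\bar e_0^\tau$. Now (11) proves (10).

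**Step IV: The test.** The observer computes
$$Z=x^\tau-x^{\tau+h}-\sum_{t=\tau}^{\tau+h-1}\bar v_0^t-\frac{\gamma A}2.$$
Let $\zeta=\sum_{t=\tau}^{\tau+h-1}w^t$. Because $\tau$ is a stopping time, $\zeta\sim\mathcal N(0,h\sigma_1^2)$ under either dataset.

Under $\mathcal D_0$ and on $\mathcal G$, (9) gives $Z\le\zeta$. Under $\mathcal D_1$ and on $\mathcal G$, equations (9), (10) and (3) give
$$Z\ge\zeta+(1-3\gamma)A\ge\zeta+\mu\sigma_1\sqrt h.$$
For the event $E=\{Z>\sigma_1\sqrt h\,(\epsilon/\mu+\mu/2)\}$, we conclude that
$$\Pr_{\mathcal D_1}[E]-e^\epsilon\Pr_{\mathcal D_0}[E]\ge\delta_\epsilon(\mu)-(1+e^\epsilon)\beta=(1+\gamma/2)\delta>\delta.\qquad∎$$

### A.5 Proofs of Corollaries 1 and 2

**Corollary 1.** In the stated limit, $N\to\infty$ and $A\to\infty$. Also,
$$\frac{C_1\sqrt k/B}{\sqrt{2C_2A}}=\frac{C_1}{\sqrt{2BC_2R}}\to0.$$
Thus $\Gamma(k)$ and $A/\sqrt{A/\Lambda+2}$ are both $(1+o(1))\sqrt{2C_2A}$. For each sufficiently small fixed $\gamma$, Theorems 3 and 4 eventually apply. Let $\gamma\to0$ and use the continuity of $\mu(\epsilon,\cdot)$. ∎

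**Corollary 2.** Theorem 3 permits $\sigma_1^2=O(T/N)$. Theorem 1 with $\eta=\sqrt{N/d}/T$ then gives the upper bound.

Theorem 4 forces $\sigma_1^2=\Omega(T/N)$. It therefore suffices to prove a worst-case error of $\Omega(\min\{1,\sigma_1/\sqrt T\})$. Give every record the derivative $\psi(x)=\mathrm{clip}(x,\lambda)$, where $\lambda\le\lambda_0=\min\{C_1,\frac12\}$, and translate so that $x^0=1/\lambda$. This problem belongs to the stated class, and its buffer stays zero. Let $\bar\eta=\min\{\eta,1\}$.

First, some $\lambda$ gives $\mathcal E_T=\Omega(\min\{1,1/(\bar\eta T)\})$. If $\eta>1$, use $\lambda=\lambda_0$ and the term $t=0$. Otherwise, take $\lambda=\min\{\lambda_0,(8\eta T)^{-1/2}\}$. Markov's inequality gives
$$\Pr\Big[\eta\sum_s|v^s|>\frac1{2\lambda}\Big]\le\frac14.$$
For each $t$, we also have $\Pr[\sum_{s<t}w^s\le0]\ge\frac12$. Thus $x^t\ge1/(2\lambda)\ge\lambda$ with probability at least $\frac14$, and $\mathcal E_T\ge\lambda^2/4$. This finishes the proof if $\bar\eta T<4$.

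If $\bar\eta T\ge4$, take $\lambda=\lambda_0$ and $j=\lceil1/\bar\eta\rceil\le T/2$. The update and the subadditivity of truncation give
$$\min\Big\{\lambda_0,\ \bar\eta\Big|\sum_{s=t}^{t+j-1}w^s\Big|\Big\}\le|\psi(x^t)|+|\psi(x^{t+j})|+\bar\eta\sum_{s=t}^{t+j-1}|v^s|.$$
The left side has expectation $\Omega(\min\{1,\sqrt{\bar\eta}\,\sigma_1\})$. Sum over $t<T-j$. Since $\mathbb E|v^s|=\mathbb E|\psi(x^s)|$ and $\bar\eta j\le2$, the expected right sides total at most $4T\sqrt{\mathcal E_T}$. Hence $\mathcal E_T=\Omega(\min\{1,\bar\eta\sigma_1^2\})$.

The larger of the two lower bounds is $\Omega(\min\{1,\sigma_1/\sqrt T\})$. ∎

### A.6 Additional lemma

The following is the Gaussian case of fully adaptive composition (Smith and Thakurta, 2022; Koskela et al., 2022). We include a proof for completeness. Write $H_\lambda(\mathsf P,\mathsf Q)=\int(\mathsf P-\lambda\mathsf Q)_+$.

**Lemma 2.** *Suppose that, given the past, the $t$-th output is $\mathcal N(v^t,\sigma_1^2I)$ under $\mathsf P$ and $\mathcal N(v'^t,\sigma_1^2I)$ under $\mathsf Q$. If $\sum_t\|v^t-v'^t\|^2\le\mu^2\sigma_1^2$ on every history, then for all $\lambda>0$,*
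$$H_\lambda(\mathsf P,\mathsf Q)\le H_\lambda\big(\mathcal N(\mu,1),\mathcal N(0,1)\big).$$

*Proof.* We use induction on the number of outputs. With no outputs, the left side is $(1-\lambda)_+$, which is a lower bound on $H_\lambda$ for any pair of distributions.

Let the first output have densities $p$ and $q$, with means at distance $\mu_1\sigma_1$. Given its value $y$, the remaining outputs satisfy the hypothesis with $\mu_2^2=\mu^2-\mu_1^2$. Hence
$$H_\lambda(\mathsf P,\mathsf Q)=\int p(y)\,H_{\lambda q(y)/p(y)}(\mathsf P_y,\mathsf Q_y)\,dy\le H_\lambda\big(p\otimes\mathcal N(\mu_2,1),\ q\otimes\mathcal N(0,1)\big).$$
After rescaling, the last two laws are Gaussians with identity covariance whose means are at distance $\sqrt{\mu_1^2+\mu_2^2}=\mu$. Rotation invariance completes the proof. ∎
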